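# Square-root savings for relation products in a single layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can answer multi-hop queries in fewer layers if each layer stores products of relations. Eyuboglu et al. (2024) conjectured that storing $m$ products of permutations of $E$ entities in one layer takes $\Omega(mE)$ parameters, and based their lower bound on this assumption. We disprove the conjecture and determine the correct cost for a broad class of layers. Fix an even number of hops $q$, and consider all $m=R^q$ products of $R$ relations. When $m\le E^2$, one gated MLP layer with a graph-independent encoding stores them exactly using $\tilde{\mathcal O}(E\sqrt m)$ parameters. We prove a matching lower bound for layers with graph-independent input and output encodings and polylogarithmic *load*, meaning the total squared output of small groups of neurons at unit margin. The bound allows arbitrary real weights and dense activations. Within this class, when $m\le E$, the best layer of width at most $D$ has $\tilde\Theta(Em/\min\{D,\sqrt m\})$ parameters, provided $D$ is at least a sufficiently large multiple of $\log(ER)$.

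## 1. Introduction

Consider a knowledge graph with $E$ entities and $R$ one-to-one relations, and hence $T=ER$ triples. Eyuboglu et al. (2024) show that a looped model answers $q$-hop path queries over it with $\tilde{\mathcal O}(T)$ parameters by taking one hop at a time. A shallower model must take several hops in some layer. The obvious method tabulates every product of relations, at a cost of $E$ entries per product.

Their analysis of *relation product models* assumes that tabulation is optimal (their Assumption B.17). They prove this for unrelated permutations and conjecture that common factors among the products save at most a constant factor. Counting cannot establish the conjecture, since $T$ triples determine all the products. *How many parameters does one layer need to store them?*

We answer this question with two observations.

1. *A gated neuron can take two steps.* Its input weights can hold the paths entering an entity, while its gate weights hold the paths leaving it. A few neurons of width about $B$ then serve $B^2$ queries.
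2. *Some graphs look much larger than they are to a single layer.* Among the answers to $q$-hop queries, there can be about $ER^{q/2}$ bits that no individual neuron can distinguish from independent ones.

In summary, for every fixed even $q$ and $m=R^q$, our contributions are:

- We store all $m$ products in one gated layer with $\tilde{\mathcal O}(E\sqrt m)$ parameters when $m\le E^2$. This refutes the conjecture by a polynomial factor.
- We prove that this is optimal up to logarithmic factors among layers with graph-independent encodings and polylogarithmic load (Section 4).
- For the same class, we determine the dependence on width when $m\le E$. The conjectured cost is correct, up to logarithmic factors, at polylogarithmic width. We also obtain the tight bound $\tilde\Theta(RE^{q/2})$ when $E\le R\le E^{q/2}$ and the width is $\mathcal O(R)$.

Appendix A discusses earlier work and the origins of our techniques.

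## 2. Preliminaries

**Graphs and queries.** Write $[n]=\{0,\dots,n-1\}$. A *matching graph* assigns a permutation of $[E]$ to each relation $r\in[R]$. For a word $w$ of relations, $x\cdot w$ is the entity reached by following $w$ from $x$, and $x\cdot w^{-1}$ is the entity from which $w$ leads to $x$. A query is a pair $z=(x,w)\in[E]\times[R]^q$, and its answer is $x\cdot w$.

Throughout, $q\ge2$ is a fixed even integer, $m=R^q$, $E\ge2q$ and $R\ge3$. Logarithms are base two. Constants may depend on $q$, and tildes hide powers of $\log(ER)$.

**Architecture.** We use the gated-linear unit (GLU) with residual connection from Eyuboglu et al. (2024, Appendix B.2). With width $d$ and $n$ neurons, it maps $\Phi\in\mathbb R^d$ to

$$
o=\Phi+\sum_{j=1}^n h_j f_j,\qquad h_j=\sigma(\langle a_j,\Phi\rangle+\alpha_j)\,(\langle b_j,\Phi\rangle+\beta_j). \tag{1}
$$

Here $\sigma$ is the ReLU, $a_j,b_j,f_j\in\mathbb R^d$, and $\alpha_j,\beta_j\in\mathbb R$. We say that neuron $j$ *writes* $h_jf_j$. The *size* of the layer is $3d^2+3nd+2n$. This counts every entry of the GLU and of the three attention matrices, including zeros.

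## 3. Hub Layers

In this section, we describe the construction informally.

**One hub.** Split a query word into halves $w_1w_2$, and present each half as a one-hot vector of dimension $\sqrt m$. Call the middle entity $x\cdot w_1$ the *hub*. For each candidate hub $y$, the quantity

$$
x-y\cdot w_1^{-1}
$$

is linear in the integer $x$ and the one-hot vector of $w_1$. It vanishes exactly when $y$ is the hub, which three ReLUs can detect. Each bit of $y\cdot w_2$ is linear in the one-hot vector of $w_2$, so the gate can supply it. Thus $\mathcal O(E\log E)$ neurons of width $\mathcal O(\sqrt m+\log E)$ answer every query.

**Several hubs.** We can also split the word into $2s$ segments and assign neurons to $s$-tuples of hubs. A single linear equation checks that consecutive hubs are joined correctly. More hubs require more neurons but less width.

## 4. Storing Relation Products

In this section, we define the class of layers for which we prove matching bounds.

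**Encoding.** A *scheme* consists of a width $d$, a neuron count $n$, an input encoding $\Phi(z)\in\mathbb R^d$ for each query, and an output code $c_y\in\mathbb R^d$ with $\|c_y\|_2\le1$ for each entity. These choices are arbitrary, but cannot depend on the graph. In particular, $\Phi$ may include any graph-independent computation by attention or by earlier layers. The graph is stored in the GLU weights, as in the constructions of Eyuboglu et al. (2024).

**Evaluation.** A scheme *stores a graph with load $K$* if there are weights, and a partition of the neurons into groups of at most three, such that every query $z=(x,w)$ satisfies

$$
\langle c_{x\cdot w}-c_y,\,o(z)\rangle\ge1\quad\text{for all }y\ne x\cdot w, \tag{2}
$$

$$
\sum_{\text{groups }g}\Big\|\sum_{j\in g}h_j(z)f_j\Big\|_2^2\le K. \tag{3}
$$

We allow groups of three so that an equality test counts as one operation. A family of schemes has *low load* if $K\le\log^a(ER)$ for a fixed $a\ge2$.

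Load measures sensitivity to dropout. If each group is independently deleted or doubled with equal probability, the mean squared change in the output is exactly the left side of (3). Low load permits every neuron to be active on every query. It excludes layers that obtain their answers by cancelling very large contributions across groups.

## 5. Bounds on Layer Size for Path Queries

We start with the construction. Proofs are in Appendix B.

**Theorem 5.1.** *Let $2s$ divide $q$, and let $B$ be an integer with $1\le B\le R^{q/2s}$. There is a scheme that stores every matching graph with load at most $\log^2E$, with*

$$
d=\mathcal O(B+\log(ER)),\qquad n=\mathcal O\!\left(E^s\,m\,B^{-2s}\log E\right).
$$

*It writes the binary code of the answer exactly, up to a fixed scale. Its encoding can be computed from the concatenated binary token codes by one graph-independent GLU with $\mathcal O(d^2)$ parameters.*

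Taking $s=1$ and $B=\sqrt m$ gives size $\tilde{\mathcal O}(E\sqrt m+m)$. The layer implements $e_x^\top\sum_w g_wP_w$, where $P_w$ is the permutation matrix of $w$ and $g_w$ indicates the queried word. This is a transformation to which Assumption B.17 assigns cost $\Omega(mE)$, so the assumption is false. The saving carries over to deeper models.

**Corollary 5.2.** *If $2L$ divides $q$ and $R^{q/2L}\le E$, then $L$ layers following a graph-independent encoding answer all $q$-hop queries over any matching graph with total size $\tilde{\mathcal O}(ER^{q/2L})$.*

The assumption would charge $\Omega(ER^{q/L})$ for each of these layers. Next, we give lower bounds.

**Theorem 5.3.** *If a scheme stores every matching graph with load $K$, then*

$$
nd=\tilde\Omega\!\left(\frac{T\,\min\{R,\,T/d\}^{q/2-1}}{K}\right).
$$

The hard graphs attach a random sign to each edge of an expander. One bit of an answer is the product of the signs along the query's path. We find a large set of paths whose products are $k$-wise independent, where $k$ is roughly the description length of one group. Every group then correlates weakly with the answers, whatever its weights, and (3) forces the layer to contain many groups.

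Narrow layers need more parameters still.

**Theorem 5.4.** *If $m\le E$ and a scheme stores every matching graph with load $K$, then*

$$
nd=\Omega\!\left(\frac{Em}{K\,d\log^2(ER)}\right).
$$

Together, these results are tight in three regimes.

**Corollary 5.5.** *Let $C$ be a sufficiently large constant. The minimum size of a low-load scheme that stores every matching graph is as follows.*

| Regime | Permitted width | Minimum size |
|---|---|---|
| $m\le E^2$ | any | $\tilde\Theta(E\sqrt m)$ |
| $m\le E$ | at most $D$, where $D\ge C\log(ER)$ | $\tilde\Theta(Em/\min\{D,\sqrt m\})$ |
| $E\le R\le E^{q/2}$ | at most $CR$ | $\tilde\Theta(RE^{q/2})$ |

For example, when $R^2\le E$, four-hop queries cost a low-load layer $\tilde\Theta(ER^2)$ parameters. Tabulation uses $ER^4$ entries, and a looped model uses $\tilde{\mathcal O}(ER)$ parameters.

Theorem 5.3 also applies beyond low load. If no neuron writes a vector longer than $W$, then $K\le nW^2$. For $R=E$ and $d=\mathcal O(E)$, this gives $n=\tilde\Omega(E^{q/4}/W)$.

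## 6. Conclusion

Common factors let a single gated layer store relation products polynomially more cheaply than a table does. For $m\le E^2$, the saving is $\sqrt m$ up to logarithmic factors, and this is optimal for low-load layers with graph-independent encodings.

We do not know whether high load allows a further polynomial saving. Our lower bounds also do not cover graph-dependent embeddings or attention, or several graph-dependent layers. Finally, we refute the premise of the $\Omega(qT)$ bound of Eyuboglu et al. (2024), but we do not refute its conclusion.

## A. Extended Related Work

**Storing facts in MLPs.** Nichani et al. (2025) and Dugan et al. (2025) construct MLPs whose size is nearly linear in the number of stored facts. The latter also use the gate weights for storage. Treating each path query as a separate fact gives $Em$ facts. Our saving comes from the dependencies among them.

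**Multi-hop recall.** Liu et al. (2023) study shallow simulations of automata, which motivated relation product models. Ravfogel et al. (2026) study multi-hop recall over bijections with learned embeddings. Their constructions take the hops in successive layers or generation steps, or precompute all $R^q$ answers in each entity's embedding. Their lower bound allows graph-dependent embeddings, which ours does not. It is a counting bound, so it cannot exceed the $\mathcal O(T\log E)$ bits that describe the graph. For $q\ge4$ and polynomially large $R$, our bounds exceed that quantity by a polynomial factor.

**Guessing intermediate states.** Reducing depth by guessing intermediate states goes back to Nepomnjaščiĭ (1970). The exponent $q/2$ also appears in the one-round parallel evaluation of chain queries over matching databases (Beame et al., 2017), where it is a fractional vertex cover number. There, relations are sent separately and servers output entire paths. Here, a neuron may depend on the whole graph, and only the endpoint is requested.

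**Lower bound techniques.** Lemma B.4 is a squared-norm version of the discriminator argument of Hajnal et al. (1993). Siegel (2004) used limited independence to prove lower bounds for data structures. Our hard graphs are 2-lifts, and Lemma B.5 follows the approach of Bilu and Linial (2006) to signed adjacency matrices. The size of hypergraphs without short even covers is the subject of the hypergraph Moore bound (Naor and Verstraëte, 2008; Hsieh et al., 2023). Lemma B.6 uses the standard deletion method for that problem, with hyperedges restricted to paths in a graph of prescribed degree.

## B. Theoretical Analysis

### B.1. Summary of results

Appendix B.2 (**Primitives**) states the published results we use. Appendix B.3 (**Upper Bounds**) constructs hub layers. Appendix B.4 (**Lower Bounds**) proves Theorems 5.3 and 5.4 and Corollary 5.5.

For a random variable $X$, write $\|X\|_{L^k}=(\mathbb E|X|^k)^{1/k}$. Unmarked norms are Euclidean norms of vectors and operator norms of matrices.

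### B.2. Primitives

**Fact B.1** (Hypercontractivity; O'Donnell, 2014, Chapter 9). *If $X$ is a multilinear polynomial of degree at most $\Delta$ in independent uniform signs, then $\|X\|_{L^k}\le(k-1)^{\Delta/2}\|X\|_{L^2}$ for $k\ge2$.*

**Fact B.2** (Warren, 1968; Goldberg and Jerrum, 1995). *A list of $M$ real polynomials of degree at most $\Delta$ in $J\le M$ variables takes at most $(8e\Delta M/J)^J$ sign patterns in $\{-,0,+\}^M$.*

**Fact B.3** (Marcus et al., 2015, Theorem 1.1). *For $R\ge3$ and $V\ge1$, there are $R$ permutation matrices of order $V$ whose sum differs from $(R/V)\mathbf 1\mathbf 1^\top$ by at most $2\sqrt{R-1}$ in operator norm.*

### B.3. Upper Bounds for Path Queries

*Proof of Theorem 5.1.* Let $\nu=\lceil\log E\rceil$ and $\theta=\lfloor\log B\rfloor$. Represent entities and relations by their binary expansions, written with $\pm1$ bits.

**1. Encoding.** Split $w$ into equal segments $w_1,\dots,w_{2s}$. Each segment has at least $\theta$ bits. Call its last $\theta$ bits its *position*. Concatenate the remaining bits of all segments into an integer $I(w)$, the *block number*. The number of possible blocks is

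$$
2^{q\lceil\log R\rceil-2s\theta}=\mathcal O(mB^{-2s}).
$$

The vector $\Phi(x,w)$ contains the token codes, the integers $x$ and $I(w)$, a one-hot vector for each segment's position, and $\nu$ output coordinates initially equal to zero. Its dimension is $\mathcal O(B+\log(ER))$.

The two integers are affine in the token bits. If $\xi\in\{\pm1\}^\theta$ is a position, its one-hot entry at $\omega$ is $\sigma(\langle\omega,\xi\rangle-\theta+1)$. Hence one GLU with $\mathcal O(B)$ neurons computes $\Phi$ from the token codes.

**2. Recognizing the hubs.** Fix a block $I$ and a tuple $\mathbf y=(y_1,\dots,y_s)\in[E]^s$. Let $\bar w_i$ be the segment obtained by combining the bits that $I$ specifies for segment $i$ with the query's $i$th position. Define

$$
\delta_{\mathbf y,I}=(x-y_1\cdot\bar w_1^{-1})+\sum_{i=1}^{s-1}E^i\big(y_i\cdot\bar w_{2i}-y_{i+1}\cdot\bar w_{2i+1}^{-1}\big)+E^s\big(I(w)-I\big).
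$$

If the bits of $\bar w_i$ do not name valid relations, interpret it as the identity. Each entity of the form $y\cdot\bar w_i^{\pm1}$ depends on just one position, so it is linear in that position's one-hot vector. Thus $\delta_{\mathbf y,I}$ is an integer-valued affine function of $\Phi$.

The first $s$ parenthesized terms have absolute value less than $E$. Reducing successively modulo $E$ shows that $\delta_{\mathbf y,I}=0$ exactly when all the parenthesized terms vanish. This happens exactly when $I=I(w)$ and $y_i=x\cdot w_1\cdots w_{2i-1}$ for every $i$. Each query therefore has one such pair $(\mathbf y,I)$, and its answer is $y_s\cdot w_{2s}$.

**3. Writing the answer.** For integer $\delta$,

$$
\sigma(\delta+1)-2\sigma(\delta)+\sigma(\delta-1)=\mathbf 1[\delta=0].
$$

For each $(\mathbf y,I)$ and each output coordinate $t$, create three neurons with preactivations $\delta_{\mathbf y,I}+1$, $\delta_{\mathbf y,I}$ and $\delta_{\mathbf y,I}-1$. Their common gate is the $t$th bit of $y_s\cdot\bar w_{2s}$, which is linear in the last one-hot vector. They write to coordinate $t$ with weights $(\sqrt\nu/2)(1,-2,1)$. This gives the stated neuron count.

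The output coordinates now contain $\sqrt\nu/2$ times the code of the answer. Let $c_y$ be the code of $y$, divided by $\sqrt\nu$ and placed in those coordinates. The left side of (2) is then the Hamming distance between two distinct codes, which is at least one. Exactly $\nu$ groups have nonzero total output, so the load is $\nu^2/4\le\log^2E$. ∎

*Proof of Corollary 5.2.* Split the word into $L$ pieces. Apply Theorem 5.1 to each piece with $s=1$ and $B=R^{q/2L}$, using separate coordinates and setting the attention outputs to zero. Each layer after the first reads its starting entity as an affine function of the preceding layer's output bits. The total size is $\tilde{\mathcal O}(EB+B^2)=\tilde{\mathcal O}(EB)$. ∎

### B.4. Lower Bounds for Path Queries

**Signed graphs.** Let $V=\lfloor E/2q\rfloor\ge E/4q$. Choose permutations $\pi_{i,r}$ of $[V]$ for $1\le i\le q$ and $r\in[R]$. They define a multigraph $\Gamma$ with levels $0,\dots,q$, each a copy of $[V]$. The edge $(i,v,r)$ joins $v$ at level $i-1$ to $\pi_{i,r}(v)$ at level $i$. A *path* runs forward from level $0$ to level $q$. There are $Vm$ paths.

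Give the edges independent uniform signs $\varepsilon$, and let $\chi_p$ be the product of the signs on the path $p$. Define a matching graph $\mathcal G_\varepsilon$ by identifying $2qV$ of the entities with $\mathbb Z_q\times[V]\times\{\pm1\}$ and setting

$$
(i-1,v,\tau)\cdot r=\big(i\bmod q,\ \pi_{i,r}(v),\ \tau\,\varepsilon_{i,v,r}\big).
$$

All relations fix the remaining entities. The path $p$ with start $v$ and labels $w$ corresponds to the query $z_p=((0,v,+1),w)$. Its answer is $(0,\operatorname{end}(p),\chi_p)$, and only the last component depends on $\varepsilon$.

**From moments to size.** The first lemma reduces both lower bounds to a moment inequality.

**Lemma B.4.** *Let $k=2\lceil38d\log(Em)\rceil$. Suppose that a nonempty set $\mathcal P$ of paths and a number $\kappa\ge1$ satisfy*

$$
\Big\|\sum_{p\in\mathcal P}\varphi_p\chi_p\Big\|_{L^k}\le\sqrt{k\kappa}\,\|\varphi\|\qquad\text{for all }\varphi\in\mathbb R^{\mathcal P}. \tag{4}
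$$

*Then every scheme of width $d$ that stores all the graphs $\mathcal G_\varepsilon$ with load $K$ has*

$$
n\ge\frac{|\mathcal P|}{36Kk\kappa}.
$$

*Proof.* Let $N=|\mathcal P|$, and define

$$
u_p=c_{(0,\operatorname{end}(p),+1)}-c_{(0,\operatorname{end}(p),-1)}.
$$

This vector is independent of $\varepsilon$ and has norm at most two. A group $g$ of neurons determines a vector $\gamma_g\in\mathbb R^{\mathcal P}$ by

$$
\gamma_g(p)=\sum_{j\in g}h_j(z_p)\langle u_p,f_j\rangle.
$$

Let $\mathcal F$ be the set of all vectors obtainable in this way from three neurons with arbitrary weights. It includes the vectors of smaller groups, is closed under scaling, and does not depend on $\varepsilon$. Put

$$
S(\varepsilon)=\sup\{\langle\gamma,\chi\rangle:\gamma\in\mathcal F,\ \|\gamma\|\le1\}.
$$

We first bound $\mathbb ES$. Assign each $\gamma\in\mathcal F$ with $\|\gamma\|\le1$ to the cell $(\lfloor N\gamma(p)\rfloor)_{p\in\mathcal P}$. Three neurons have $J=3(3d+2)\le15d$ parameters. For each $p$, their three preactivations are affine in these parameters. Under each of the eight activation patterns, $\gamma(p)$ is a polynomial of degree at most three.

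The cell is determined by the signs of the preactivations and of these polynomials minus $i/N$, for $-N\le i\le N$. This is a list of at most

$$
3N+8N(2N+1)\le27N^2
$$

polynomials. By Fact B.2, the number of nonempty cells is at most $(1800N^2)^{15d}$. If the list has fewer than $J$ members, the same bound follows from the trivial estimate $3^J$. Since $N\le Em$ and $Em\ge36$, there are at most $(Em)^{75d}\le2^k$ cells.

Choose one representative from each cell. Vectors in the same cell have inner products with $\chi$ that differ by at most one. Bounding the maximum of the $k$th powers by their sum and applying (4) gives

$$
\mathbb ES\le1+\big(2^k(k\kappa)^{k/2}\big)^{1/k}\le3\sqrt{k\kappa}. \tag{5}
$$

Now fix valid weights and groups for each $\varepsilon$. The margin condition (2) gives

$$
1\le\chi_p\langle u_p,\Phi(z_p)\rangle+\sum_g\chi_p\gamma_g(p).
$$

The first term has expectation zero. The load condition (3) gives $\sum_g\|\gamma_g\|^2\le4KN$, and there are at most $n$ groups. Summing over $p$ and using Cauchy–Schwarz,

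$$
N\le\mathbb E\sum_g\langle\gamma_g,\chi\rangle\le\mathbb E\Big[S\sum_g\|\gamma_g\|\Big]\le\sqrt{4nKN}\;\mathbb ES.
$$

Substituting (5) proves the lemma. ∎

**Narrow layers.** For Theorem 5.4, we take all paths and compare them with their endpoints.

*Proof of Theorem 5.4.* Set $\pi_{i,r}(v)=v+rR^{i-1}\bmod V$. The $m$ words give the offsets $0,\dots,m-1$. At most $\mu=\lceil m/V\rceil\le4q$ paths therefore have any given start and end.

Let $k$ be as in Lemma B.4. For a vector $\varphi$ indexed by all paths, let $\psi_{uv}$ be the sum of $|\varphi_p|$ over paths from $u$ to $v$. Then $\|\psi\|^2\le\mu\|\varphi\|^2$, where $\psi$ is viewed as a vector.

Expand $\mathbb E(\sum_p\varphi_p\chi_p)^k$. A tuple of paths contributes only if it uses every edge an even number of times. It then also uses every start vertex and every end vertex an even number of times. With independent uniform signs $\xi_u$ and $\eta_v$, it follows that

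$$
\mathbb E\Big(\sum_p\varphi_p\chi_p\Big)^k\le\mathbb E\Big(\sum_{u,v}\psi_{uv}\xi_u\eta_v\Big)^k\le\big(k\sqrt\mu\,\|\varphi\|\big)^k,
$$

where the last step is Fact B.1. Thus (4) holds with $\kappa=k\mu$. Lemma B.4 gives $n\ge Vm/(36Kk^2\mu)$, and $k=\mathcal O(d\log(ER))$. ∎

**Wide layers.** From now on, use the permutations of Fact B.3 between every two consecutive levels. Let $A_i$ be the signed $V\times V$ adjacency matrix between levels $i-1$ and $i$, in which the signs of parallel edges are added. Put $H=1+\ln V$.

**Lemma B.5.** *For every integer $t\ge1$ and every $i$,*

$$
\big(\mathbb E\|A_i\|^t\big)^{1/t}\le10H\sqrt{R(1+t/V)}.
$$

*Proof.* For nonzero $\xi,\eta\in\{0,\pm1\}^V$, put

$$
Y_{\xi\eta}=\frac{|\xi^\top A_i\eta|}{\|\xi\|\|\eta\|},\qquad Y=\max_{\xi,\eta}Y_{\xi\eta}.
$$

Let $F$ be the number of edges from the support of $\xi$ to the support of $\eta$. Fact B.3 gives

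$$
F\le\frac RV\|\xi\|^2\|\eta\|^2+2\sqrt R\,\|\xi\|\|\eta\|.
$$

If $F\le4\sqrt R\|\xi\|\|\eta\|$, then $Y_{\xi\eta}\le4\sqrt R$ for every signing. Otherwise $F\le(2R/V)\|\xi\|^2\|\eta\|^2$. In this second case, $\xi^\top A_i\eta$ is a sum of $F$ independent signs, so Fact B.1 gives $\|Y_{\xi\eta}\|_{L^{t'}}\le\sqrt{2Rt'/V}$ for $t'\ge2$.

There are at most $9^V$ pairs. Taking $t'=2(t+V)$,

$$
\|Y\|_{L^t}\le4\sqrt R+9^{V/t'}\sqrt{2Rt'/V}\le10\sqrt{R(1+t/V)}.
$$

It remains to show that $\|A_i\|\le HY$. Order the coordinates of a unit vector $x$ so that $|x_1|\ge\dots\ge|x_V|$, and put $x_{V+1}=0$. Then

$$
x=\sum_j(|x_j|-|x_{j+1}|)\,\xi^{(j)},
$$

where $\xi^{(j)}$ holds the signs of the first $j$ coordinates and is zero elsewhere. Moreover,

$$
\sum_j(|x_j|-|x_{j+1}|)\sqrt j=\sum_j|x_j|\big(\sqrt j-\sqrt{j-1}\big)\le\sum_j\frac{|x_j|}{\sqrt j}\le\sqrt H.
$$

Applying this decomposition on both sides of $A_i$ proves the claim. ∎

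**Lemma B.6.** *For every integer $k\ge2$, there is a set $\mathcal P$ of paths in $\Gamma$ such that the signs $(\chi_p)_{p\in\mathcal P}$ are $k$-wise independent and*

$$
|\mathcal P|=\Omega\!\left(\frac{T\min\{R,T/k\}^{q/2-1}}{\log^{q-2}E}\right).
$$

*Proof.* A *circuit* is a minimal nonempty set of paths that uses every edge an even number of times. If $\mathcal P$ contains no circuit of size at most $k$, then every nonempty product of at most $k$ distinct signs $\chi_p$ has mean zero. The signs are then $k$-wise independent. We count circuits by encoding them as closed walks, and then sample paths to avoid them.

**1. Counting closed walks.** Let $\Gamma^\circ$ be the undirected multigraph on levels $1,\dots,q-1$, and let $M$ be its signed adjacency matrix. Let $W_t$ count its closed walks of length $t$, with a specified start, that use every edge an even number of times. Then $W_t=\mathbb E\operatorname{tr}M^t$.

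For $q>2$, the block structure of $M$ gives $\|M\|\le2\max_{2\le i\le q-1}\|A_i\|$. Put $\lambda=10H\sqrt{R(1+qk/V)}$. By Lemma B.5,

$$
W_t\le q^2V(2\lambda)^t\qquad(0\le t\le qk). \tag{6}
$$

For $q=2$, we will need only $W_0=V$, which also satisfies (6).

**2. Turning a circuit into closed walks.** Consider a circuit of $\ell\le k$ paths. Pair its paths so that paired paths have the same first edge. Separately, pair them so that paired paths have the same last edge. The two pairings decompose the circuit into at most $\ell/2$ alternating cycles. Traversing the paths of a cycle alternately forward and backward gives a closed walk, which we call a *zigzag*.

Whenever a zigzag reaches level $0$ or level $q$, it returns along the same edge. Replace these two steps by a *left turn* or a *right turn*, respectively, at the adjacent vertex of $\Gamma^\circ$. Label the turn with the edge's relation. Since relations are permutations, the vertex, direction and label determine the edge. In total, the zigzags have $\ell$ turns and $(q-2)\ell$ ordinary steps.

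**3. Joining the walks.** Call two zigzags adjacent if they share a vertex of $\Gamma^\circ$. Every edge of $\Gamma$ has an endpoint in $\Gamma^\circ$, so different components of this adjacency graph use disjoint sets of edges. Each component therefore uses every edge an even number of times. By minimality of the circuit, there is only one component.

Order the zigzags so that each after the first meets an earlier one. Insert them one at a time into the first zigzag, each at a shared vertex and enclosed in parentheses. Record the following data:

- The closed walk in $\Gamma^\circ$ obtained by deleting the turns and parentheses. It has length $(q-2)\ell$ and uses every edge an even number of times.
- The labels of the $\ell$ turns, in order.
- The sequence of symbol types: ordinary step, left turn, right turn, opening parenthesis or closing parenthesis. This sequence has length at most $q\ell$.

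These data determine the circuit. The nested parentheses separate the zigzags, and the paths are the stretches between cyclically consecutive turns. After padding the last sequence with a sixth symbol, (6) bounds the number of circuits of size $\ell$ by

$$
6^{q\ell}R^\ell\,W_{(q-2)\ell}\le q^2V\Lambda^\ell,\qquad\Lambda=6^qR(2\lambda)^{q-2}.
$$

**4. Sampling.** Keep each path independently with probability $1/(2\Lambda)$. The expected number of retained paths is $Vm/(2\Lambda)$. The expected number of retained circuits of size at most $k$ is at most

$$
q^2V\sum_{\ell\ge2}2^{-\ell}=q^2V/2.
$$

Delete one path from each such circuit. If $m/\Lambda\ge2q^2$, some outcome leaves at least $Vm/(4\Lambda)$ paths. Otherwise, take the $V$ paths with one fixed word, which are edge-disjoint and hence have independent signs. In both cases,

$$
|\mathcal P|\ge\frac{Vm}{2q^2\Lambda}=\frac{VR}{2q^2\,6^q(20H)^{q-2}}\left(\frac{R}{1+qk/V}\right)^{q/2-1}.
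$$

Since $V=\Theta(E)$, this is the stated bound. ∎

*Proof of Theorem 5.3.* Take $k$ from Lemma B.4 and $\mathcal P$ from Lemma B.6. Since $k$ is even and the signs are $k$-wise independent, the $L^k$ norm of $\sum_p\varphi_p\chi_p$ is the same as for fully independent signs. By Fact B.1, (4) holds with $\kappa=1$. Lemma B.4 gives

$$
nd\ge\frac{d\,|\mathcal P|}{36Kk}.
$$

Substituting $k=\Theta(d\log(ER))$ and the size of $\mathcal P$ completes the proof. ∎

*Proof of Corollary 5.5.* For the first row, Theorem 5.1 with $s=1$ and $B=\sqrt m$ gives size $\tilde{\mathcal O}(E\sqrt m+m)=\tilde{\mathcal O}(E\sqrt m)$. Conversely, if $d\le E$, then $T/d\ge R$, and Theorem 5.3 gives $nd=\tilde\Omega(E\sqrt m)$. If $d>E$, the size is at least $3d^2>E\sqrt m$.

For the second row, use $s=1$ and $B=\Theta(\min\{D,\sqrt m\})$, with a constant small enough that the width is at most $D$. The size is $\tilde{\mathcal O}(Em/B+B^2)=\tilde{\mathcal O}(Em/B)$. The lower bound is the larger of those given by the first row and by Theorem 5.4.

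For the third row, use $s=q/2$ and $B=R$. The width is $\mathcal O(R)$, and the size is $\tilde{\mathcal O}(RE^{q/2}+R^2)=\tilde{\mathcal O}(RE^{q/2})$. Conversely, $d\le CR$ and $R\ge E$ imply $\min\{R,T/d\}=\Omega(E)$, so Theorem 5.3 gives $nd=\tilde\Omega(RE^{q/2})$. ∎
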